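# Density estimation by wavelet thresholding under all rearrangement-invariant losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the minimax risk for estimating a compactly supported density in a ball of the Besov space $B_{\sigma pq}(\mathbb R^d)$, $\sigma>d(1/p-1)_+$, when error is measured in an arbitrary rearrangement-invariant norm. The densities may be unbounded, and the constants do not depend on the norm. One wavelet threshold estimator, which uses neither the ball nor the norm, attains this risk in all these problems. As consequences we obtain the exact rates, logarithms included, for all $L_{p'}$ and Lorentz losses. This covers the elbow and the limiting smoothness $\sigma=d/p$, where the rates depend on $q$.

*AMS subject classifications.* 62G07, 62G20.

*Key words and phrases.* Minimax estimation, adaptation, unbounded densities, Besov spaces, rearrangement-invariant norms.

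## 1. Introduction

Much of the appeal of wavelet thresholding is that one procedure serves many function classes and many measures of error. For density estimation this was established by Donoho, Johnstone, Kerkyacharian and Picard (1996), hereafter DJKP. Their Theorems 3 and 5 concern $L_{p'}$ loss and compactly supported densities on the line in a ball of $B_{\sigma pq}$. They require $\sigma>1/p$, which makes the densities bounded. The thresholds depend on the radius of the ball, and outside the sparse case the upper and lower bounds may differ by powers of $\log n$.

This paper asks how far that universality extends. Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. We measure error by any *rearrangement-invariant* norm $\|\cdot\|_{\mathcal L}$, that is, any function norm that depends only on the distribution of $|\hat f-f|$ under Lebesgue measure. Examples are the $L_{p'}$, Lorentz and Orlicz norms, and the average error over the worst set of a given volume. For each fixed moment order $b$ we construct one estimator $\tilde f_n$ such that, for every Besov class $\mathscr D$ considered below and every such norm,

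$$
c\,\Omega_n(\mathcal L)\le \inf_{\hat f}\sup_{f\in\mathscr D}E\|\hat f-f\|_{\mathcal L}
\le \sup_{f\in\mathscr D}\big(E\|\tilde f_n-f\|_{\mathcal L}^b\big)^{1/b}\le C\,\Omega_n(\mathcal L).
\tag{1}
$$

Here $\Omega_n$ is the deterministic quantity (4), and $c,C$ *do not depend on the norm*. No logarithm is lost, and the condition $\sigma>d/p$ is replaced by $\sigma>d(1/p-1)_+$.

Several parts of the $L_{p'}$ theory have been sharpened since DJKP. Logarithms were removed in the dense case, in various models, by Delyon and Juditsky (1996), Birgé and Massart (1997), Juditsky (1997) and Hall, Kerkyacharian and Picard (1998). Schmidt-Hieber (2013) treated all $L_{p'}$ losses simultaneously for Hölder balls in white noise. Goldenshluger and Lepski (2014) and Lepski and Willer (2019) obtained rates that are optimal or within logarithms of optimal for bounded densities on $\mathbb R^d$. They allow anisotropy and unbounded support, which we do not. Closest to our range of smoothness are Birgé (2014), who studied the effect of unboundedness on quadratic risk, and Sart (2021), whose piecewise polynomial estimator is minimax or nearly so under $L_{p'}$ loss for possibly unbounded densities on an interval. We know of no earlier version of (1), even for Hölder balls.

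We borrow several ideas. Thresholds that decrease with the rank of a coefficient come from complexity penalties and false discovery rate methods [Birgé and Massart (2001); Abramovich, Benjamini, Donoho and Johnstone (2006)]. Estimated variances enter the thresholds of Juditsky and Lambert-Lacroix (2004) and Reynaud-Bouret, Rivoirard and Tuleau-Malot (2011). Bounding the error by both signal and noise, and then passing to a deterministic modulus, is the method of Donoho, Johnstone, Kerkyacharian and Picard (1995). Raising the density on a small set to increase the variance is an idea found in Birgé (2014).

Section 2 defines $\Omega_n$. Section 3 proves the lower bound, using a prior that forces errors on sets of many different volumes at once. Section 4 introduces the estimator and proves the upper bound. Section 5 evaluates $\Omega_n$ for particular losses. Two technical proofs are placed in the Appendix.

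## 2. Besov spaces, wavelets and losses

### 2.1. Wavelets

Put $D=2^d$ and $t_j=D^{-j}$. Take a tensor product basis of bounded, compactly supported orthonormal wavelets that are orthogonal to polynomials of degree less than $R$ [Daubechies (1992)]. Its elements at level $j\ge0$ are written $\psi_I(y)=\psi(2^jy-k)$, $I\in\mathcal I_j$, so that $\int\psi_I^2=t_j$. The translates of the scaling function are included in $\mathcal I_0$.

There are a constant $\Psi$ and integers $A,H$ with the following properties. We have $|\psi_I|\le\Psi$, and $\psi_I$ vanishes off the cube $\Delta_I=2^{-j}(k+[0,A)^d)$. Each $\mathcal I_j$ splits into $H$ *classes*, within each of which these cubes are disjoint.

Every integrable $f$ has the $L_1$-convergent expansion

$$
f=\sum_{j\ge0}f_j,\qquad f_j=\sum_{I\in\mathcal I_j}\theta_I\psi_I,\qquad \theta_I=t_j^{-1}\int f\psi_I .
$$

### 2.2. Besov spaces

Throughout, $0<p,q\le\infty$ and $d(1/p-1)_+<\sigma<R$. Set

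$$
s=\frac\sigma d,\qquad \kappa=\frac1p-s,\qquad \alpha=\frac{s}{2s+1}.
$$

Thus $s>0$ and $\kappa<1$. The range treated by DJKP is $\kappa<0$. With $\theta_j=(\theta_I)_{I\in\mathcal I_j}$, define

$$
\|f\|_{\sigma pq}=\big\|\big(t_j^{\kappa}\|\theta_j\|_p\big)_{j\ge0}\big\|_q .
$$

For wavelets of class $C^R$ this is equivalent to the usual Besov quasi-norm [Triebel (2006)]. Let $\mathscr D=\mathscr D_{\sigma pq}(M,T)$, $T\ge1$, be the set of densities supported in $[-T,T]^d$ with $\|f\|_{\sigma pq}\le M$.

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on the basis, on $(\sigma,p,q,M,T)$ and on the constants $b,K$ of Section 4. They never depend on $n$ or $f$, and until Section 5 they do not depend on the loss. We assume $n\ge n_0$, where $n_0$ is a constant of the same kind.

### 2.3. Rearrangement-invariant norms

Let $g^*$ be the decreasing rearrangement of $|g|$ on $(0,\infty)$. Let $\|\cdot\|_{\mathcal L}$ be a rearrangement-invariant Banach function norm on $(0,\infty)$, in the sense of Bennett and Sharpley (1988). For $g$ on $\mathbb R^d$ put $\|g\|_{\mathcal L}=\|g^*\|_{\mathcal L}\in[0,\infty]$, and write $\varphi(t)=\|1_{(0,t]}\|_{\mathcal L}$.

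We use monotonicity of the norm and the following standard facts:

$$
\Big\|\sum g_i\Big\|_{\mathcal L}\le\Big\|\sum g_i^*\Big\|_{\mathcal L}\le\sum\|g_i\|_{\mathcal L},\qquad
\|g^*(\cdot/C)\|_{\mathcal L}\le C\|g\|_{\mathcal L}\ \ (C\ge1),\qquad
\|Eg^*\|_{\mathcal L}\le E\|g\|_{\mathcal L}.
\tag{2}
$$

The first two follow from the Hardy–Littlewood–Pólya principle, and the third, for random $g$, from duality. See Chapters 1 and 2 of that book.

### 2.4. The error profile

For a nonnegative sequence $a=(a_j)_{j\ge0}$, put

$$
F_m=1+\sum_{i=0}^m a_it_i^{-\kappa},\qquad
\Lambda_m=\begin{cases}(m+1)F_m,&\kappa\le0,\\ F_m,&\kappa>0,\end{cases}
$$

and

$$
S_{jm}=a_jt_j^{s}t_m^{-1/p},\qquad G_{jm}=\Big(\frac{\Lambda_m}{nt_j}\Big)^{1/2},\qquad w_{jm}=\min(S_{jm},G_{jm}).
\tag{3}
$$

Think of $a_j$ as the part of the Besov norm spent at level $j$. On a set of volume $t_m$, the density can then have height $F_m$, its level $j$ component can have height $S_{jm}$, and the noise at that level can have height $G_{jm}$. All three are nondecreasing in $m$.

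Let $W_j(t)=w_{j,\min(m,j)}$ for $t_{m+1}<t\le t_m$, and $W_j(t)=0$ for $t>1$. Define

$$
W=W^a=\sum_{j\ge0}W_j,\qquad \Omega_n(\mathcal L)=\sup_{\|a\|_q\le1}\|W^a\|_{\mathcal L}.
\tag{4}
$$

The profile $W^a$ increases with $a$, and $W^{Ca}\le CW^a$ for $C\ge1$. In particular, when $q=\infty$ the supremum is attained at $a\equiv1$. Moreover,

$$
w_{jm}\varphi(t_m)\le\|W\|_{\mathcal L}\quad(m\le j),\qquad n^{-\alpha}\varphi(1)\lesssim\Omega_n .
\tag{5}
$$

For the second bound, take $m=0$ and let $a$ be the unit vector at a level with $t_j\asymp n^{-1/(2s+1)}$.

It is convenient to smooth $a$, in the manner of the frequency envelopes of Tao (2001). Fix $0<\epsilon\le\frac14\min(1,s,1-\kappa)$, with $\epsilon\le|\kappa|/2$ if $\kappa\ne0$. Call $a$ *regular* if

$$
a_0\ge1,\qquad \|a\|_q\le C,\qquad a_i\le D^{\epsilon|i-j|}a_j\quad\text{for all }i,j .
$$

With $C$ suitably fixed, every $a$ with $\|a\|_q\le\max(M,1)$ has a regular majorant: replace $a_0$ by $\max(a_0,1)$ and then form $\sup_iD^{-\epsilon|i-j|}a_i$. For regular $a$ we have $t_j^\epsilon\le a_j\le C$, $\|W^a\|_{\mathcal L}\lesssim\Omega_n$, and

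$$
\begin{aligned}
&F_m\lesssim m+1,\quad \Lambda_{m+i}\lesssim(1+i)^2\Lambda_m &&(\kappa\le0),\\
&\Lambda_m=F_m\asymp a_mt_m^{-\kappa} &&(\kappa>0).
\end{aligned}
\tag{6}
$$

**Lemma 1.** *Let $a$ be regular and $\rho_{jm}=S_{jm}/G_{jm}$. Let $m_0$ be the least $m$ with $\rho_{mm}\le1$. For $m\le m_0$, let $j(m)$ be the least $j\ge m$ with $\rho_{jm}\le1$, and put $h_m=S_{j(m)m}$.*

1. *We have $m_0\lesssim\log n$. For $m\le m_0$, $cG_{j(m)m}\le h_m\le G_{j(m)m}$ and $h_m\le a_mt_m^{-\kappa}$.*
2. *If $p<\infty$, the map $m\mapsto j(m)$ takes each value at most $C$ times.*
3. *We have $W(t_m)\lesssim h_m$ for $m\le m_0$, and $W(t_m)\lesssim\sum_{j=m_0}^mS_{jj}$ for $m>m_0$.*

**Proof.** By (6), $\rho_{mm}^2\lesssim nt_m$ if $\kappa\le0$, and $\rho_{mm}^2\asymp na_mt_m^{1-\kappa}$ if $\kappa>0$. Also $\rho_{00}>1$. Hence $1\le m_0\lesssim\log n$. As $j$ increases, $S_{jm}$ decreases geometrically and $G_{jm}$ increases geometrically. A unit change in either index changes $\rho_{jm}$ by a bounded factor. Minimality of $m_0$ and $j(m)$ gives part 1.

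By (6), $\rho_{j,m+i}\gtrsim D^{i/(2p)}\rho_{jm}$ when $p<\infty$. Since $\rho_{j(m)m}\asymp1$, part 2 follows.

For $m\le m_0$,
$$W(t_m)\le\sum_{j<j(m)}G_{jm}+\sum_{j\ge j(m)}S_{jm}\lesssim h_m.$$
For $m>m_0$,
$$W(t_m)\le\sum_{j<m_0}G_{jm_0}+\sum_{j=m_0}^mS_{jj}+\sum_{j>m}S_{jm}.$$
The first sum is $O(S_{m_0m_0})$ and the last is $O(S_{mm})$. □

## 3. Lower bounds

**Theorem 1.** *Suppose that $\mathscr D$ contains a density $f_\circ$ with $\|f_\circ\|_{\sigma pq}<M$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and every rearrangement-invariant norm,*

$$
\inf_{\hat f}\sup_{f\in\mathscr D}E_f\|\hat f-f\|_{\mathcal L}\ge c\,\Omega_n(\mathcal L).
$$

**Remarks.**

1. The hypothesis only excludes degenerate balls. The value $\Omega_n=\infty$ is allowed.
2. A perturbation at one resolution level does not suffice for a general norm. We use many levels together, each on a background of the appropriate height.

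**Proof of Theorem 1.** It suffices to obtain the bound $c\|W^a\|_{\mathcal L}$ for each regular $a$. By Lemma 1, $W\lesssim B+V$, where

$$
B=\max_{m\le m_0}h_m1_{(0,t_m]},\qquad V=\sum_{j\ge m_0}a_jt_j^{-\kappa}1_{(0,t_j]}.
$$

We treat $B$ and $V$ separately. Fano's lemma is used in the following form: if $g\ge4$ distributions have pairwise Kullback–Leibler divergences at most $\frac14\log g$, then every test among them has average error probability at least $\frac14$.

*The background.* Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $[-1,1]^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. Section A.1 shows that, uniformly in $y_0$,

$$
\Big\|\sum_{l\ge0}c_l\chi\big(2^l(\cdot-y_0)\big)\Big\|_{\sigma pq}\lesssim\|(c_lt_l^\kappa)\|_q .
\tag{7}
$$

Let $l(m)=m$ if $\kappa>0$, and $l(m)=\lfloor m/2\rfloor$ otherwise. Put

$$
\Phi=\chi+\sum_{i\ge0}a_it_i^{-\kappa}\chi(2^{l(i)}\cdot),\qquad
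\bar f=\Big(1-\delta\int\Phi\Big)f_\circ+\delta\Phi .
$$

Both $\int\Phi$ and, by (7), $\|\Phi\|_{\sigma pq}$ are bounded. The power $\min(1,p,q)$ of the quasi-norm is subadditive. So for a small constant $\delta$, $\bar f$ is a density whose norm is below $M$ by a fixed margin.

The cubes $Q_m=(-1)^m2^{-l(m)}[\frac14,\frac12]^d$ have disjoint interiors, and $\bar f\ge\delta F_m$ on $Q_m$. Fix one mother wavelet $\psi$ and an integer $j_0$ with $2^{j_0}\ge16A$. For $m\le m_0$, the cube $Q_m$ contains $4D^{j(m)-l(m)}$ disjoint cubes $\Delta_I$ of level $j(m)+j_0$. Divide them into $k_m=D^{j(m)-m}$ groups of size $g_m=4D^{m-l(m)}$. By Lemma 1,

$$
h_m\le F_m,\qquad nh_m^2t_{j(m)}/F_m\le\Lambda_m/F_m\lesssim\log g_m .
\tag{8}
$$

*The term $B$.* In each group $\Gamma$ choose one index $\omega_\Gamma$, uniformly and independently. For a small constant $\delta'$, let

$$
f_\omega=\bar f+\delta'\sum_{m\le m_0}h_m\sum_{\Gamma\text{ in }Q_m}\psi_{\omega_\Gamma}.
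$$

If $\delta'\Psi\le\delta/2$, then $f_\omega$ is a density and $f_\omega\ge\delta F_m/2$ on $Q_m$. Since $t_{j(m)}^\kappa h_mk_m^{1/p}=a_{j(m)}$, the perturbation has Besov norm $O(\delta')$. This uses part 2 of Lemma 1 if $p<\infty$; multiplicities are irrelevant if $p=\infty$. Thus $f_\omega\in\mathscr D$ for small $\delta'$.

Suppose $\omega,\omega'$ differ only in one group of $Q_m$. By (8), the divergence between the laws of the two samples is at most

$$
n\int\frac{(f_\omega-f_{\omega'})^2}{f_{\omega'}}\le\frac{4\delta'^2}{\delta}\,\frac{nh_m^2t_{j(m)}}{F_m}\le\frac14\log g_m
$$

when $\delta'$ is small.

Choose $c_1>0$ with $|\{|\psi|>2c_1\}|\ge2c_1$. Given an estimator $\hat f$, let $\hat\omega_\Gamma$ minimize over $I\in\Gamma$ the volume of

$$
E_I=\Big\{y\in\bigcup_{I'\in\Gamma}\Delta_{I'}:\ |\hat f-\bar f-\delta'h_m\psi_I|(y)>c_1\delta'h_m\Big\}.
$$

If $\hat\omega_\Gamma\ne\omega_\Gamma$, then $E_{\hat\omega_\Gamma}\cup E_{\omega_\Gamma}$ covers $\{|\psi_{\omega_\Gamma}|>2c_1\}$. Hence $|E_{\omega_\Gamma}|\ge c_1t_{j(m)+j_0}$.

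Conditionally on the other labels, Fano's lemma shows that each group is misidentified with probability at least $\frac14$. So with probability at least $\frac18$, at least $k_m/8$ groups of $Q_m$ are misidentified. On that event, $|\hat f-f_\omega|>c_1\delta'h_m$ on a set of volume at least $2c_2t_m$, where $c_2=c_1t_{j_0}/16$.

Under the joint law of $\omega$ and the sample, we therefore have

$$
E(\hat f-f_\omega)^*(c_2t_m)\gtrsim h_m\qquad\text{for every }m\le m_0 .
$$

Rearrangements are nonincreasing, so $E(\hat f-f_\omega)^*(c_2t)\gtrsim B(t)$ for all $t$. By (2), $E\|\hat f-f_\omega\|_{\mathcal L}\gtrsim\|B\|_{\mathcal L}$.

*The term $V$.* Since $j(m_0)=m_0$, the cube $Q_{m_0}$ holds a single group. Let $y_1,\dots,y_{g_{m_0}}$ be the centers of its cubes, and put

$$
\eta=\sum_{j\ge m_0}a_jt_j^{-\kappa}\chi(2^{j+j_0+1}\cdot),\qquad
f^{(i)}=\bar f+\delta'\Big\{\eta(\cdot-y_i)-f_\circ\int\eta\Big\}.
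$$

For small $\delta'$, these functions belong to $\mathscr D$ by (7), and they are at least $\delta F_{m_0}$ on $Q_{m_0}$. The translates of $\eta$ have essentially disjoint supports, and $\eta^*(ct)\ge V(t)$. Hence

$$
\|f^{(i)}-f^{(i')}\|_{\mathcal L}\ge\delta'\|\eta\|_{\mathcal L}\gtrsim\|V\|_{\mathcal L}\qquad(i\ne i').
$$

If $\kappa\le0$, summing $L_2$ norms gives $\int\eta^2\lesssim h_{m_0}^2t_{m_0}$. By (8), Fano's lemma applies as before.

If $\kappa>0$, then $n\int\eta\lesssim na_{m_0}t_{m_0}^{1-\kappa}\asymp\rho_{m_0m_0}^2\le1$. For small $\delta'$, the samples from $f^{(1)}$ and $f^{(2)}$ are within $\frac12$ in total variation.

In either case every test errs with probability at least $\frac14$ under some $f^{(i)}$. The events $\{\|\hat f-f^{(i)}\|_{\mathcal L}<\delta'\|\eta\|_{\mathcal L}/2\}$ are disjoint, so the maximal risk is at least $c\|V\|_{\mathcal L}$. □

## 4. Threshold wavelet estimators

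For a finitely supported sequence $z$, let $z_1^*\ge z_2^*\ge\cdots$ be its ordered absolute values, and let $\bar z_l=(z_1^*+\dots+z_l^*)/l$. For $x\ge1$ and $k\ge1$, define

$$
\lambda_k(z,x)=x+\Big\{\frac{z_1^*x}{k}+\sup_{l\ge k}\ \bar z_l\min\Big(\log\frac{el}{k},\,x\Big)\Big\}^{1/2}.
\tag{9}
$$

Fix a positive integer $b$ and a constant $K\ge1$. Put

$$
v_j=\begin{cases}\lceil\log n\rceil,&D^j\le n\log^3n,\\[2pt]
b\,\big\lceil 8\log(D^j)/\log(D^j/n)\big\rceil,&D^j>n\log^3n.\end{cases}
$$

At level $j$, compute

$$
Y_I=\Psi^{-1}\sum_{i=1}^n\psi_I(X_i),\qquad N_I=\#\{i:X_i\in\Delta_I\},\qquad \hat L=\#\{I\in\mathcal I_j:N_I\ge v_j\},
$$

and set $\hat x=v_j+\log(1+\hat L)$ and $\hat\lambda_k=\lambda_k(N,\hat x)$. Order the indices so that $|Y_{I_1}|\ge|Y_{I_2}|\ge\cdots$, breaking ties by a fixed rule. The estimator is

$$
\tilde Y_{I_k}=Y_{I_k}1\{|Y_{I_k}|>K\hat\lambda_k\},\qquad
\tilde f_n=\sum_{j\ge0}\frac{\Psi}{nt_j}\sum_{I\in\mathcal I_j}\tilde Y_I\psi_I .
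\tag{10}
$$

Since $|Y_I|\le N_I$, a retained coefficient has $N_I\ge v_j$. The observations are almost surely distinct, so the sum is finite.

The threshold $\hat\lambda_k$ is an empirical bound, up to a constant, for the $k$th largest noise term at the level. It allows for the very unequal variances that an unbounded density produces. Levels with $D^j\gg n$ cannot be discarded, because a tall peak of $f$ may still be resolved there. At those levels $\hat L$ replaces the nominal number of coefficients, which avoids a factor of $\log n$.

**Theorem 2.** *There is $K_0$, depending only on $b$ and the basis, with the following property. If $K\ge K_0$, then for every class $\mathscr D$ there are $C$ and $n_0$ such that, for all $n\ge n_0$ and every rearrangement-invariant norm,*

$$
\sup_{f\in\mathscr D}\big(E_f\|\tilde f_n-f\|_{\mathcal L}^b\big)^{1/b}\le C\,\Omega_n(\mathcal L).
$$

**Remarks.** Theorems 1 and 2 give (1). The estimator uses none of $\sigma,p,q,M,T,\mathcal L$. The choice $b=1$ serves for expected loss in all norms. The risk $(E\|\cdot\|_{p'}^{p'})^{1/p'}$ of DJKP is covered whenever $b\ge p'$.

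Because the constants are uniform, the norm may vary with $n$. For example, (1) remains valid when $p'$ approaches the elbow, where the constants of DJKP diverge.

### 4.1. Proof of Theorem 2

We split the error at each level into two parts. The rearrangement of the first is dominated by $W_j$. The second is a remainder, and the norms of the remainders are summable.

#### 4.1.1. Preliminaries

Write $[Z]_b=(E|Z|^b)^{1/b}$. At a given level, put

$$
\vartheta=EY=nt_j\theta_j/\Psi,\quad \mu=EN,\quad L=E\hat L,\quad x=v_j+\log(1+L),\quad \lambda_k=\lambda_k(\mu,x).
$$

Note that $L\le\sum_I\mu_I\le Hn$.

*Large deviations.* The main probabilistic step requires no smoothness. It is proved in Section A.2.

**Lemma 2.** *Let $K\ge K_0$. For every compactly supported density and every level, $\tilde Y-\vartheta=z+z'$, where $z,z'$ are supported in $\{I:\mu_I>0\}$ and*

$$
z_k^*\le C\min\big(\vartheta^*_{\lceil k/4\rceil},\lambda_k\big)\ \text{ a.s. for all }k,\qquad
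\big[\|z'\|_1\big]_b\le Ce^{-2x}\lambda_1 .
$$

*Here $C$ depends only on $b$, $K$ and the basis.*

*Moment bounds.* For $D^j>n\log^3n$, let $\bar v=v_j/b\ge8$ and $\Sigma_j=\sum_I\mu_I^{\bar v}$. Then

$$
(nt_j)^{\bar v}\le t_j^8,\qquad L\le\Sigma_j,\qquad
\big[\|\tilde Y\|_1\big]_b\lesssim\Sigma_j\ \text{ if }\mu_1^*\lesssim1 .
\tag{11}
$$

The first bound restates the choice of $v_j$. The second follows from $P(N_I\ge i)\le\mu_I^i/i!$. For bounded $\mu_I$, the same inequality gives $EN_I^b1\{N_I\ge v_j\}\lesssim\mu_I^{v_j}$, and Minkowski's inequality gives the third.

*Norm inequalities.* Fix $f\in\mathscr D$ and a regular $a$ with $t_j^\kappa\|\theta_j\|_p\le a_j$ for all $j$. At most $C/t_j$ indices of level $j$ have $\mu_I>0$. For a rank $k\le C/t_j$, define $m=m(k)\in\{0,\dots,j\}$ by

$$
t_{m+1}<\min(kt_j,1)\le t_m .
$$

Then $k\asymp D^{j-m}$.

For a sequence $z$ on these indices, let $g_z=\Psi(nt_j)^{-1}\sum z_I\psi_I$. Outside the cubes of the $k-1$ largest entries, $|g_z|\le H\Psi^2z_k^*/(nt_j)$. Taking $k=\lceil t/(A^dt_j)\rceil$, and noting that the support of $g_z$ has bounded volume, we obtain

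$$
z_k^*\lesssim nt_jw_{j,m(k)}\ \text{ for all }k\quad\Longrightarrow\quad g_z^*(t)\le CW_j(t/C).
\tag{12}
$$

Call such a sequence *controlled*. For any $z$, the triangle inequality gives

$$
\|g_z\|_{\mathcal L}\lesssim\|z\|_1\,\varphi(t_j)/(nt_j).
\tag{13}
$$

*Signal and noise envelopes.* We claim that, with $m=m(k)$,

$$
\vartheta^*_{\lceil k/4\rceil}\lesssim nt_jS_{jm},\qquad \bar\mu_k\lesssim nt_jF_m,
\tag{14}
$$

$$
\lambda_k\lesssim nt_jG_{jm}+(nt_jF_jx/k)^{1/2}+x .
\tag{15}
$$

The first bound is $z_k^*\le k^{-1/p}\|z\|_p$ applied to $\vartheta$.

For the second, let $E$ be a set of volume at most $Ct_m$, and let $\bar p=\max(p,1)$. For $i\le m$ use $\|f_i\|_\infty\lesssim a_it_i^{-\kappa}$. For $i>m$ use $\|f_i\|_{\bar p}\lesssim a_it_i^{1/\bar p-\kappa}$ and Hölder's inequality. Since $1/\bar p-\kappa=\min(s,1-\kappa)>\epsilon$,

$$
\int_Ef\lesssim t_mF_m+t_m^{1-1/\bar p}\sum_{i>m}a_it_i^{1/\bar p-\kappa}\lesssim t_mF_m .
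$$

Apply this to a union of $k$ cubes $\Delta_I$, which overlap at most $H$ times.

For (15), use (14) when $lt_j\le1$, and $\bar\mu_l\le Hn/l$ otherwise. This gives

$$
\sup_{l\ge k}\bar\mu_l\log(el/k)\lesssim nt_j\max_{i\le m}(m-i+1)F_i\lesssim nt_j\Lambda_m .
$$

When $\kappa>0$, the last step uses the geometric growth in (6).

#### 4.1.2. Completion of the proof

By (2) and (12), one controlled sequence per level contributes in total at most $C\|W\|_{\mathcal L}\lesssim\Omega_n$ to the loss. Let $r_j$ be the $[\cdot]_b$-norm of the loss due to the rest of the error at level $j$. It remains to choose the controlled parts so that $\sum r_j\lesssim\Omega_n$. By (5), terms of total size $O(n^{-\alpha}\varphi(1))$ are acceptable.

*The case $\kappa\le0$: levels with $D^j\le n\log^3n$.* Here $\log n\le x\lesssim\log n$. By (6), (9) and (14),

$$
\lambda_1/(nt_j)\lesssim\{(nt_j)^{-1/2}+(nt_j)^{-1}\}\log n .
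$$

By Lemma 2 and (13), the terms $z'$ contribute $O(n^{-2}\varphi(1)\log^5n)$ in total.

If $D^j\le n^{1/2-\alpha}$, we put $z$ in the remainder as well. Indeed $\|g_z\|_\infty\lesssim n^{-1/4-\alpha/2}\log n$ and $1/4+\alpha/2>\alpha$. So these $O(\log n)$ levels contribute $O(n^{-\alpha}\varphi(1))$.

At the other levels $x\lesssim j+1$. Then (6) gives

$$
F_jx/k\lesssim\Lambda_jD^{m-j}\lesssim\Lambda_m,\qquad
S_{jm}x\lesssim D^{-s(j-m)}(j+1)\lesssim m+1\le\Lambda_m .
$$

The first inequality bounds the middle term of (15) by $Cnt_jG_{jm}$. The second gives

$$
\min(nt_jS_{jm},x)\le(nt_jS_{jm}x)^{1/2}\lesssim nt_jG_{jm}.
$$

By Lemma 2, (14) and (15), $z$ is controlled.

*The case $\kappa\le0$: levels with $D^j>n\log^3n$.* Now $S_{jm}\lesssim1\le G_{jm}$, so $-\vartheta$ is controlled. The remainder is $\tilde Y$. Since $j\lesssim\log n+\log(1/nt_j)\lesssim(nt_j)^{-1/3}$, we have

$$
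\mu_1^*\le C(j+1)nt_j\le(nt_j)^{1/2}
$$

for $n\ge n_0$. By (11), $\Sigma_j\lesssim t_j^3$. Hence $r_j\lesssim t_j^2\varphi(1)/n$, and the sum of these terms is acceptable.

*The case $\kappa>0$: effective dimension.* Put $\nu_j=na_jt_j^{1-\kappa}$, a geometrically decreasing sequence. By (6) and (14),

$$
nt_jS_{jm}\asymp\nu_jk^{-1/p},\qquad (nt_jG_{jm})^2\gtrsim\nu_jk^{-\kappa-\epsilon},\qquad
\bar\mu_k\lesssim\nu_jk^{-\kappa/2},
\tag{16}
$$

and $(nt_jG_{jj})^2=nt_jF_j\asymp\nu_j$. Recall that $\kappa+\epsilon<\min(1,1/p)$.

If $D^j\le n^{1+\kappa/4}$, then $\nu_j\ge nt_j^{1-\kappa/2}\ge n^{\kappa/4}$ and $x\lesssim\log n$.

If $D^j>n^{1+\kappa/4}$, then $v_j\le C$, and we claim that

$$
\Sigma_j\lesssim\nu_j^{\bar v}+t_j^3 .
\tag{17}
$$

When $\bar v\ge4/\kappa$, this follows by summing the $\bar v$th power of the last bound in (16). When $\bar v<4/\kappa$, (11) gives $nt_j\le t_j^{2\kappa}$. Then $\mu_1^*\lesssim nt_j^{1-\kappa}\le(nt_j)^{1/2}$, and $\Sigma_j\lesssim t_j^3$ as before.

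Since $L\le\Sigma_j$, the two ranges of $j$ together give

$$
x\lesssim1+\log\nu_j\qquad\text{whenever }\nu_j\ge1 .
\tag{18}
$$

*The case $\kappa>0$: levels with $\nu_j<1$.* By (16), $S_{jm}\lesssim G_{jm}$, so $-\vartheta$ is controlled. These levels have $D^j>n^{1+\kappa/4}$ and $\mu_1^*\lesssim1$. Also $\nu_j/(nt_j)=S_{jj}\asymp w_{jj}$. Therefore (11), (13), (17) and (5) give

$$
r_j\lesssim(\nu_j^2+t_j^3)\frac{\varphi(t_j)}{nt_j}\lesssim\nu_j\|W\|_{\mathcal L}+\frac{t_j^2\varphi(1)}n .
$$

The sum over these levels is $O(\Omega_n)$.

*The case $\kappa>0$: levels with $\nu_j\ge1$.* Apply Lemma 2, and let $\varrho=p(\kappa+\epsilon)/2<\frac12$. By (16) and (18),

$$
\min(\nu_jk^{-1/p},x)\le\nu_j^\varrho x^{1-\varrho}k^{-(\kappa+\epsilon)/2}\lesssim nt_jG_{jm}.
$$

The middle term of (15) is also $O(nt_jG_{jm})$ once $k\ge k_0=\lceil x^{1/(1-\kappa-\epsilon)}\rceil$. Thus $z$ becomes controlled when its $k_0-1$ largest entries are removed.

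Put those entries and $z'$ in the remainder. Since $\lambda_1\lesssim x\nu_j^{1/2}$, (13) and (18) give

$$
r_j\lesssim(1+\log\nu_j)^C\,G_{jj}\,\varphi(t_j).
$$

To sum this, we compare it with the profile at a finer level. Let $c_3=1/(1+4s)$ and $i=\lfloor c_3\log_D\nu_j\rfloor$. Then $G_{j+i,j}=D^{i/2}G_{jj}$, and

$$
S_{j+i,j}\ge D^{-2si}S_{jj}\asymp D^{-2si}\nu_j^{1/2}G_{jj}\ge D^{i/2}G_{jj}.
$$

Hence $w_{j+i,j}\gtrsim\nu_j^{c_3/2}G_{jj}$. By (5),

$$
r_j\lesssim(1+\log\nu_j)^C\nu_j^{-c_3/2}\|W\|_{\mathcal L}.
$$

Since $\nu_j$ decreases geometrically, the sum over $\nu_j\ge1$ is $O(\Omega_n)$. □

## 5. Adaptation results for particular losses

We now evaluate $\Omega_n$, allowing constants to depend on the loss. By (1), each formula below is a minimax rate and is attained by $\tilde f_n$.

Let $L_{p',u}$, $1<p'<\infty$, $1\le u\le\infty$, be the Lorentz space, and include $L_{1,1}=L_1$ and $L_{\infty,\infty}=L_\infty$. Ordinary $L_{p'}$ loss is the case $u=p'$. Define

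$$
\beta=\begin{cases}1,&\kappa<0,\\ 1+(1-1/q)_+,&\kappa=0,\\ 0,&\kappa>0,\end{cases}
\qquad
\zeta=\begin{cases}1-2\alpha,&\kappa\le0,\\ 1-\alpha,&\kappa>0,\end{cases}
\qquad \frac1\pi=\alpha+\zeta\kappa,
$$

and put $\ell_n=(\log n)^\beta$.

**Theorem 3.** *If $1/p'>\kappa$, then*

$$
\Omega_n(L_{p',u})\asymp
\begin{cases}
n^{-\alpha},&p'<\pi,\\[2pt]
(\log n)^{(1/u-\zeta/q)_+}\,(\ell_n/n)^{\alpha},&p'=\pi,\\[2pt]
(\ell_n/n)^{(1/p'-\kappa)/(1+\kappa_+-2\kappa)},&p'>\pi.
\end{cases}
$$

*If $1/p'\le\kappa$, then $\Omega_n(L_{p',u})\ge c$.*

**Remarks.** Take $u=p'$.

1. For $\sigma>d/p$ the elbow is at $\pi=p(2s+1)$, and the rates away from it are the classical ones. At the elbow, the exact extra power of $\log n$ is $(1/p'-p/(qp'))_+$. This is smaller than the power $(1/2-p/(qp'))_+$ of DJKP whenever the latter is positive. Their larger power comes from bounding the $L_{p'}$ norm by that of $B_{0p'2}$. Upper bounds with the power $1/p'$ were already known; see Lepski, Mammen and Spokoiny (1997) and Lepski and Willer (2019).

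2. For $\sigma=d/p$ and $p+2<p'<\infty$, the rate is
$$\big\{(\log n)^{1+(1-1/q)_+}/n\big\}^{1/p'}.$$
Thus $q$ affects the rate throughout the sparse case. For $q=\infty$ the rate is $(\log^2n/n)^{1/p'}$, whereas a uniform bound on the densities leads to $(\log n/n)^{1/p'}$ [Goldenshluger and Lepski (2014)].

3. For $\sigma<d/p$ there is no logarithm on either side of the elbow. For $d=1$ the powers of $n$ in this range are not new; see Birgé (2014) and Sart (2021). At the elbow the rate is $n^{-\alpha}(\log n)^{(1/\pi-(1-\alpha)/q)_+}$. This exact factor and the one in the preceding remark appear to be new.

**Proof of Theorem 3.** For the step function $W$,

$$
\|W\|_{L_{p',u}}\asymp\big\|\big(t_m^{1/p'}W(t_m)\big)_m\big\|_u .
$$

Whenever $\rho_{jm}\asymp1$,

$$
w_{jm}\asymp S_{jm}^{1-2\alpha}G_{jm}^{2\alpha}=(a_jt_m^{-1/p})^{1-2\alpha}(\Lambda_m/n)^\alpha .
\tag{19}
$$

Let $\tau_n=(\ell_n/n)^{1/(1+\kappa_+-2\kappa)}$. It satisfies $\tau_n^{-1/\pi}(\ell_n/n)^\alpha=\tau_n^{-\kappa}$.

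*Upper bounds.* Suppose $1/p'>\kappa$, and let $a$ be regular. If $p'<\infty$, take also $\epsilon<1/p'-\kappa_+$. For $j\ge m_0$ we have $S_{jj}\le D^{(\kappa+\epsilon)(j-m_0)}h_{m_0}$. Part 3 of Lemma 1 then gives

$$
\|W\|_{L_{p',u}}\lesssim\big\|(t_m^{1/p'}h_m)_{m\le m_0}\big\|_u .
$$

If $\kappa\le0$, then $\Lambda_m\lesssim(m+1)^\beta$, by Hölder's inequality when $\kappa=0$. Put $a'_m=\max(a_m,a_{j(m)})$. From Lemma 1, (6) and (19),

$$
h_m\lesssim\min\Big\{(a'_m)^\zeta\,t_m^{-1/\pi}\Big(\frac{(m+1)^\beta}{n}\Big)^\alpha,\ t_m^{-\kappa}\Big\}.
\tag{20}
$$

For $p'<\pi$, the first bound gives a convergent series times $n^{-\alpha}$.

For $p'>\pi$, replace $(m+1)^\beta$ by $C\ell_n$. After multiplication by $t_m^{1/p'}$, one bound increases geometrically and the other decreases geometrically. They cross at $t_m\asymp\tau_n$, which gives $\tau_n^{1/p'-\kappa}$.

For $p'=\pi<\infty$, part 2 of Lemma 1 gives $\|a'\|_q\lesssim1$. Hölder's inequality over the $O(\log n)$ terms gives the stated rate. For $p'=\pi=\infty$, boundedness of $a'$ suffices.

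*Lower bounds.* The case $p'<\pi$ is (5). Otherwise choose $m_n$ with $t_{m_n}\asymp\tau_n$. Take $a_j=m_n^{-1/q}$ for $j<m_n$, $a_{m_n}=1$, and $a_j=0$ afterward. Then $\|a\|_q\lesssim1$ and $\Lambda_{m_n}\gtrsim\ell_n\tau_n^{-\kappa_+}$, so

$$
w_{m_nm_n}\gtrsim\tau_n^{-\kappa}.
\tag{21}
$$

This settles $p'>\pi$, and also $p'=\pi$ when $1/u\le\zeta/q$.

In the remaining case $p'=\pi$ and $p<\infty$. Let $m_n/4\le m\le m_n/2$. Then $\Lambda_m\asymp\ell_n$ if $\kappa\le0$, and $\Lambda_m\asymp m_n^{-1/q}t_m^{-\kappa}$ if $\kappa>0$. For $j<m_n$, the ratio $\rho_{jm}$ equals

$$
(t_j/\tau_n)^{s+1/2}(t_m/\tau_n)^{\kappa_+/2-1/p}
$$

up to powers of $\log n$. This is polynomially large at $j=m$ and polynomially small at $j=m_n-1$. Hence some intermediate $j$ has $\rho_{jm}\asymp1$. By (19),

$$
t_m^{1/\pi}W(t_m)\gtrsim m_n^{-\zeta/q}(\ell_n/n)^\alpha .
$$

There are $\asymp\log n$ such values of $m$, which gives the claim.

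Finally, suppose $1/p'\le\kappa$. The unit vector at a sufficiently high level $j$ has $w_{jj}=t_j^{-\kappa}$. Then (5) gives $\Omega_n\ge c$. □

Our last examples lie outside the Lorentz scale. For $u>0$ let

$$
\|g\|_{\exp,u}=\sup_{0<t\le1}\{\log(e/t)\}^{-1/u}\,\frac1t\int_0^tg^* .
$$

On a set of bounded volume, this is equivalent to the norm of the Orlicz space $\exp L^u$.

**Theorem 4.** *If $p=\infty$, then*
$$\Omega_n(\exp,u)\asymp n^{-\alpha}(\log n)^{(\alpha-1/u)_+}.$$
*If $\sigma=d/p$ and $1/u>(1-1/q)_+$, then*
$$\Omega_n(\exp,u)\asymp(\log n)^{(1-1/q)_+-1/u}.$$

Thus Hölder balls have an elbow of their own, at $u=2+d/\sigma$, between the finite $L_{p'}$ norms and the supremum norm. At $\sigma=d/p$, where the minimax risk in supremum norm does not tend to zero, these exponential norms still permit logarithmic convergence.

**Proof.** We have $\|W\|_{\exp,u}\asymp\sup_m(m+1)^{-1/u}W(t_m)$.

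If $p=\infty$, Lemma 1 and (20) give $W(t_m)\lesssim\{\min(m+1,\log n)/n\}^\alpha$ for regular $a$. The matching lower bounds are (5) and (21).

Now let $\kappa=0$ and let $a$ be regular. For all $m$,
$$W(t_m)\le\sum_{j\le m}a_j+C\lesssim(m+1)^{\beta-1}.$$
If $t_m\ge n^{-1/2}$, then $\rho_{mm}\gtrsim n^{1/8}/\log n$. So all such $m$ are below $m_0$, and (20) makes $W(t_m)$ polynomially small. These two bounds give the upper estimate.

For the lower estimate, let $j_1$ be the first level with $nt_{j_1}\le1$. Take $a$ supported on $[j_1,2j_1]$ with $\|a\|_q=1$ and $\|a\|_1\asymp j_1^{\beta-1}$. Then $w_{jj}=a_j$, so $W(t_{2j_1})\ge\|a\|_1$. □

## APPENDIX

### A.1. Besov norms of sums of bumps

Consider the coefficients of $\chi(2^l(\cdot-y_0))$. At a level $j\le l$, there are $O(1)$ nonzero coefficients, each $O(D^{j-l})$. At a level $j>l$, there are $O(D^{j-l})$ of them. By Taylor's formula and the vanishing moments, each of these is $O(2^{-R(j-l)})$. In both cases

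$$
t_j^\kappa\|\theta_j\|_p\lesssim t_l^\kappa D^{-c|j-l|},\qquad c=\min(1-\kappa,\,R/d-s)>0 .
$$

The power $\min(1,p,q)$ of $\|\cdot\|_p$ is subadditive. Summing these powers over $l$ and applying Young's convolution inequality proves (7). □

### A.2. Proof of Lemma 2

Write $v=v_j$, $\xi=Y-\vartheta$ and $\gamma=6b$. Until $K_0$ is chosen, constants depend only on $b$ and the basis.

The sequence (9) is nonincreasing in $k$. Since $\bar z_l\le i\bar z_{il}$ for positive integers $i$,

$$
\lambda_{\lceil k/i\rceil}\le i^{1/2}\lambda_k .
\tag{22}
$$

We also use $(z+z')_k^*\le z^*_{\lceil k/2\rceil}+z'^*_{\lceil k/2\rceil}$, valid for any two sequences.

Let $\mathcal B=\{I:\mu_I\ge v\}$. A binomial variable whose mean is at least the integer $v$ is at least $v$ with probability at least $\frac12$ [Kaas and Buhrman (1980)]. Hence $|\mathcal B|\le2L$.

**(a) The counts.** Chernoff's bound gives, for $y\ge0$,

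$$
P(N_I\ge2\mu_I+y)\le e^{-y},\qquad P(N_I\le\mu_I/2-y)\le e^{-y}.
$$

Conditioning on the index of the $v$th observation that falls in $\Delta_I$ improves the first bound to

$$
P(N_I\ge v+2\mu_I+y)\le P(N_I\ge v)\,e^{-y}.
$$

Let $U=\sup_I\max(0,\,N_I-2\mu_I,\,\mu_I/2-N_I)$. Sum the upper tails over all $I$ and the lower tails over $\mathcal B$, outside which $\mu_I/2<x$. This gives

$$
P(U>x+y)\le3e^{-y}.
\tag{23}
$$

Within a class, the counts are coordinates of a multinomial vector and so are negatively associated [Joag-Dev and Proschan (1983)]. In particular, for nonnegative functions of distinct counts that are all monotone in the same direction, the mean of the product is at most the product of the means. Hölder's inequality over the $H$ classes then gives

$$
Ee^{\pm\hat L/H}\le\exp\{(e^{\pm1}-1)L/H\}.
$$

Consequently,

$$
P(\hat L\ge2L+y)\le e^{-y/H},\qquad P(\hat L\le L/4)\le e^{-L/(3H)}.
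\tag{24}
$$

The first bound shows that $P(\hat x>Cx)\le e^{-\gamma x}$.

If $\hat x<x/2$, then $1+L>e^{x/2}$ and $1+\hat L<(1+L)^{1/2}$. For $L\ge8$ this forces $\hat L\le L/4$, an event of probability $O(e^{-\gamma x})$ by (24). For $L<8$ it forces $x$ to be bounded, and the same estimate is trivial.

Thus, outside an event of probability $O(e^{-\gamma x})$, we have $U\le(1+\gamma)x$ and $\hat x\asymp x$. Then $\bar N_l\le2\bar\mu_l+Cx$ and $\bar\mu_l\le2\bar N_l+Cx$ for all $l$. By (9),

$$
\hat\lambda_k\asymp\lambda_k\qquad\text{for all }k .
\tag{25}
$$

**(b) The ordered noise.** For $I\notin\mathcal B$,

$$
|\xi_I|\le N_I+\mu_I\le3v+U .
\tag{26}
$$

Number the indices in $\mathcal B$ so that $\mu_1\ge\mu_2\ge\cdots$. Fix $k$, put $\tau=6\gamma\lambda_k$, and for $k\le l\le|\mathcal B|$ let $y_l=\log(el/k)+x/k$. Since $|\mathcal B|\le2L$, we have $\log(el/k)\le2x$. Hence

$$
\lambda_k\ge y_l/3,\qquad \lambda_k^2\ge\mu_ly_l/2 .
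$$

Let $\mathcal S$ be a set of such indices, all in one class. Their supports are disjoint, and $e^y-1-y\le y^2$ for $|y|\le1$. So, whenever $|c_l|\le1$,

$$
E\exp\Big(\sum_{\mathcal S}c_l\xi_l\Big)\le\exp\Big(\sum_{\mathcal S}c_l^2\mu_l\Big).
$$

Take $c_l=\pm\min\{1,\tau/(2\mu_l)\}$ and sum over the signs. This gives

$$
P(|\xi_l|>\tau\text{ for all }l\in\mathcal S)\le\prod_{\mathcal S}2e^{-\min\{\tau/2,\ \tau^2/(4\mu_l)\}}\le\prod_{\mathcal S}2e^{-\gamma y_l}.
$$

Now $\sum_{l\ge k}2e^{-\gamma y_l}\le4ke^{-\gamma-\gamma x/k}$. The probability that a given class contains $k$ such exceedances is therefore at most

$$
\frac{(4ke^{-\gamma-\gamma x/k})^k}{k!}\le(4e^{1-\gamma})^ke^{-\gamma x}\le2^{-k}e^{-\gamma x}.
$$

Sum over $k$ and over the classes, and intersect the complement with the event of part (a). We obtain an event $\mathcal E$ with $P(\mathcal E^c)\lesssim e^{-\gamma x}$.

On $\mathcal E$, for every $k$, at most $(H+1)(k-1)$ of the $|\xi_I|$ exceed $6\gamma\lambda_k$. Indeed, there are at most $k-1$ indices with $l<k$, at most $k-1$ further exceedances in each class, and none outside $\mathcal B$ by (26). By (22), it follows that on $\mathcal E$,

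$$
\xi_k^*\lesssim\lambda_k\qquad\text{for all }k .
\tag{27}
$$

**(c) The error on $\mathcal E$.** By (22), (25) and (27), we can choose $K_0\ge1$ so that $\xi^*_{\lceil k/2\rceil}\le K_0\hat\lambda_k/2$ on $\mathcal E$. If the coefficient of rank $k$ is retained, then

$$
Y_k^*\le\vartheta^*_{\lceil k/2\rceil}+\xi^*_{\lceil k/2\rceil}\le\vartheta^*_{\lceil k/2\rceil}+Y_k^*/2 .
$$

So for every $k$,

$$
|\tilde Y_{I_k}|\le2\vartheta^*_{\lceil k/2\rceil},\qquad |Y_{I_k}-\tilde Y_{I_k}|\le K\hat\lambda_k .
$$

Both majorants are nonincreasing in $k$, so they also bound the corresponding rearrangements.

On $\mathcal E$ put $z=\tilde Y-\vartheta$ and $z'=0$. Then $z_k^*\le3\vartheta^*_{\lceil k/4\rceil}$. Writing $z=(\tilde Y-Y)+\xi$ gives $z_k^*\lesssim\lambda_k$.

**(d) The error off $\mathcal E$.** Put $z_I=-\vartheta_I$ if $I\notin\mathcal B$ and $I$ is not retained, and $z_I=0$ otherwise. Then $|z_I|\le\min(|\vartheta_I|,v)$, which gives the required bound on $z$.

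At most $\hat L$ coefficients are retained. By (26), the rest of the error therefore satisfies

$$
\|z'\|_1\le1_{\mathcal E^c}Z,\qquad Z=\sum_{I\in\mathcal B}\big(|\xi_I|+K\hat\lambda_1\big)+\hat L\,(3v+U).
$$

By (23) and (24), $[U]_{4b}+[\hat x]_{4b}\lesssim x$ and $[\hat L]_{4b}\lesssim1+L$. Since $\hat\lambda_1\le\hat x+\{2(2\mu_1^*+U)\hat x\}^{1/2}$, it follows that $[\hat\lambda_1]_{2b}\lesssim\lambda_1$. For $I\in\mathcal B$, the exponential moment bound in (b), with $c_I=\pm\mu_I^{-1/2}$, gives $[\xi_I]_{2b}\lesssim\mu_I^{1/2}\le\lambda_1$.

Hence $[Z]_{2b}\lesssim(1+L)\lambda_1\le e^x\lambda_1$. By the Cauchy–Schwarz inequality,

$$
\big[\|z'\|_1\big]_b\le P(\mathcal E^c)^{1/(2b)}[Z]_{2b}\lesssim e^{-2x}\lambda_1 .\qquad\square
$$
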